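# Ordering Dependent Sources: A 0.84-Approximation and an Optimal Oracle Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data sources copy from one another, the order in which they are queried determines how quickly answers arrive. The *source-ordering problem* asks for the order that maximizes the area under the curve of answers against cost. Das Sarma, Dong and Halevy showed how to obtain half of the optimal area.

We give a randomized polynomial-time algorithm that obtains 0.84 of the optimal area in expectation, for full-copying and fraction-copying dependency graphs under each of their cost models. The algorithm needs only a value oracle for a monotone submodular function, and in that model it is optimal. We identify a computable constant $\rho^*$, with $0.84<\rho^*<0.865$, such that for every fixed $\epsilon>0$: (1) ratio $\rho^*-\epsilon$ is attainable with $O(n\log n)$ queries, for $n$ sources with arbitrary costs, and (2) ratio $\rho^*+\epsilon$ requires exponentially many queries, even with unit costs. The second statement concerns general monotone submodular functions, not explicitly given dependency graphs.

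## 1. INTRODUCTION

An online integration system shows answers as the sources return them. Sources overlap, often because one has copied another, so the benefit of a source depends on which sources precede it. Das Sarma, Dong and Halevy [5] measure an order by the area under its curve of cumulative answers. Their main result on this problem (Theorem 5.5 of [5]) is that any order with a nonincreasing rate of new answers, such as the greedy order, obtains half of the optimum. This paper asks how far that guarantee can be raised.

**EXAMPLE 1.1.** *Five sources independently provide 3, 2, 2, 1 and 1 tuples. Each of the first three has a mirror that copies it fully, and all eight sources have unit cost. Querying the originals first gives area $3+5+7+8+9+9+9+9=59$. Querying each mirror directly after its original gives $3+3+5+5+7+7+8+9=47$.*

*Now take many copies of this collection, and suppose that we see the size of each source but not which source it mirrors. We must then pick blindly among sources of equal size, and can only decide how to interleave the three groups. Our results show that this kind of blindness accounts for the entire loss of the best oracle algorithm.* □

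### 1.1 Ordering Through a Coverage Oracle

The greedy algorithm consults the dependency graph only to learn the coverage of sets of sources. Coverage is monotone and submodular. We therefore study algorithms that have oracle access to an arbitrary function with these two properties, and we return to dependency graphs at the end.

With unit costs, every greedy prefix obtains $1-1/e$ of the best value for its size [12], so the area has the same guarantee. That constant is the familiar limit for selecting a set of a given size. It is not the limit for ordering, because an order eventually uses every source.

### 1.2 Summary of Contributions

We first formalize Example 1.1 through *masked profiles*, in which sources fall into visible classes and the useful members of each class are hidden. The worst ratio over all masked profiles is a constant $\rho^*$. No algorithm with subexponentially many queries exceeds it.

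Our main result is an algorithm that attains $\rho^*-\epsilon$ on every instance. It refines a forecast of each source's position in the optimal order. When no gradient test can improve the forecast, the instance yields a masked profile, and it is enough to search over the ways of interleaving its classes.

We then prove that $0.8402\le\rho^*\le 848/981<0.865$, and that $\rho^*$ can be computed to any accuracy. We do not obtain a closed form. The constant in the running time grows very rapidly with $1/\epsilon$, so the algorithm is not a practical one.

**Table 1: Fraction of the optimal area. The new guarantees hold in expectation.**

| Setting | Earlier guarantee | New guarantee | Limit |
|---|---|---|---|
| Full- or fraction-copying graph, any cost model | $1/2$, given coverage [5] | $\rho^*-\epsilon$, hence $0.84$ | not addressed |
| Monotone submodular oracle | $1-1/e$ for unit costs [12] | $\rho^*-\epsilon$ for all costs | $\rho^*$, even for unit costs |

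Section 2 defines the problem. Section 3 introduces the threshold, and Section 4 gives the algorithm that attains it. Section 5 bounds its value. Section 6 treats dependency graphs, and Section 7 discusses related work. All proofs are in Appendix A.

## 2. PROBLEM DEFINITION

**Sources and costs:** The sources form a set $V=\{1,\dots,n\}$. They have positive rational costs $c_i$, scaled to sum to 1. The value of a set of sources is given by a monotone submodular function $f$ with $f(\emptyset)=0$, scaled so that $f(V)=1$. A *query* returns $f(S)$ for one set $S$. For a vector $w$ we write $w(S)=\sum_{i\in S}w_i$.

**DEFINITION 2.1 (SOURCE ORDERING).** *For a permutation $\Pi$ with prefixes $P_j=\{\Pi(1),\dots,\Pi(j)\}$, let*
$$A(\Pi)=\sum_{j=1}^n c_{\Pi(j)}f(P_j),$$
*and let $\mathrm{OPT}=\max_\Pi A(\Pi)$. An algorithm has* ratio $\rho$ *if its output satisfies $\mathbb E A(\Pi)\ge\rho\,\mathrm{OPT}$ on every instance.* □

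For each source, the prefixes ending at it in an order and in the reverse order together contain $V$. The two areas therefore sum to at least 1, and $\mathrm{OPT}\ge1/2$. It is thus enough to control additive errors.

Throughout, $1/\epsilon$ is a large integer. The notation $O(\cdot)$ hides absolute constants, and $O_\epsilon(\cdot)$ hides constants that depend on $\epsilon$.

**Schedules:** Let $F(x)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. This is the multilinear extension [3]. Its first partial derivatives are nonnegative and its second partial derivatives are nonpositive. Any function with these signs is concave along nonnegative directions.

A *schedule* is a continuous, coordinatewise nondecreasing path $x:[0,1]\to[0,1]^V$ with $c\cdot x(t)=t$. Its value is
$$\mathrm{val}_F(x)=\int_0^1F(x(t))\,dt.$$
Every continuous nondecreasing path from $\mathbf 0$ to $\mathbf 1$ becomes a schedule when parametrized by cost. We write $x^\Pi$ for the schedule that raises the coordinates one at a time in the order $\Pi$.

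## 3. THE APPROXIMATION THRESHOLD

We begin with the instances that limit all oracle algorithms. Section 3.1 defines them, and Section 3.2 gives the query lower bound.

### 3.1 Masked profiles

**DEFINITION 3.1 (PROFILE).** *A profile consists of*

- *a finite set of* cells, *partitioned into* classes;
- *positive rational masses $m_a$ on the cells, summing to 1; and*
- *a smooth function $\Phi$ on the unit cube indexed by the cells, with $\Phi(\mathbf 0)=0$, $\partial_a\Phi\ge0$ and $\partial_a\partial_b\Phi\le0$ for all cells $a,b$.* □

A cell stands for a large group of sources, and $y_a$ is the fraction of them queried so far. A class $p$ has mass $m_p=\sum_{a\in p}m_a$, and a cell $a\in p$ has *share* $s_a=m_a/m_p$. Averaging within classes is the map
$$(Qy)_a=\sum_{b\in p}s_by_b\qquad(a\in p).$$
We call $y$ *uniform* if $Qy=y$. Taking the masses as costs, we compare two quantities.

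- $\mathrm{blind}(\Phi)$ is the supremum of $\mathrm{val}_\Phi$ over schedules that use only uniform points.
- $\mathrm{opt}(\Phi)$ is the maximum, over orders of the cells, of $\sum_a m_a\big(\Phi(\mathbf 1_{<a})+\Phi(\mathbf 1_{\le a})\big)/2$.

**DEFINITION 3.2 (THRESHOLD).** *A profile is* masked *if $\Phi(y)=\Phi(Qy)$ whenever $\|y-Qy\|$ is sufficiently small. The threshold is*
$$\rho^*=\inf\left\{\frac{\mathrm{blind}(\Phi)}{\mathrm{opt}(\Phi)}:\ \Phi\text{ is masked and }\Phi(\mathbf 1)>0\right\}.\qquad\square$$

A linear profile with one cell shows that $\rho^*\le1$.

Masking can be obtained from a condition on gradients. Call a profile *$\delta$-balanced* if, at every uniform point,
$$\Big|\partial_a\Phi-s_a\sum_{b\in p}\partial_b\Phi\Big|\le\delta\qquad\text{for every class $p$ and every }a\in p.$$
The next lemma adapts Vondrák's smoothing argument [17], with approximate balance in place of symmetry.

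**LEMMA 3.3.** *Given $\epsilon,d,\Lambda,s_0>0$, one can compute $\delta>0$ with the following property. Let $\Phi$ be a $\delta$-balanced profile with at most $d$ cells, shares at least $s_0$, and $|\partial_a\partial_b\Phi|\le\Lambda$. Then there is a masked profile $\Psi$ with the same cells, classes and masses such that $|\Psi-\Phi|\le\epsilon$. Consequently,*
$$\mathrm{blind}(\Phi)\ge\rho^*\,\mathrm{opt}(\Phi)-2\epsilon.\qquad\square$$

### 3.2 Complexity

If sources are assigned at random to the cells of their class, then queries to a masked profile almost never reveal the assignment.

**THEOREM 3.4.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $2^{\eta n}$ queries has ratio $\rho^*+\epsilon$ on all monotone submodular instances with $n$ sources of equal cost.* □

## 4. AN OPTIMAL ORDERING ALGORITHM

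We now match Theorem 3.4. Section 4.1 reduces the problem to finding schedules. Section 4.2 finds classes for which blind interleaving is good enough.

### 4.1 From schedules to orders

Call a monotone submodular $f$ *flat* if $f(\emptyset)=0$, $f(V)\le1$, and $f(S\cup\{i\})-f(S)\le c_i/\epsilon$ for all $S$ and $i$.

**LEMMA 4.1.** *Let $\rho\in[0,1]$. Suppose that a procedure, given a flat $f$, uses $O_\epsilon(n\log n)$ queries and operations to list $O_\epsilon(1)$ polygonal schedules, each with $O_\epsilon(1)$ segments. Suppose also that for each fixed $\Pi$, with probability at least $1-\epsilon$, some listed schedule $x$ satisfies*
$$\mathrm{val}_F(x)\ge\rho\,\mathrm{val}_F(x^\Pi)-O(\epsilon).$$
*Then source ordering has an algorithm with ratio $\rho-O(\epsilon)$ that uses $O_\epsilon(n\log n)$ queries and operations.* □

The delicate case is an expensive source. The area credits its value over its whole cost interval, whereas a schedule earns that value gradually. The proof makes expensive sources additive, after which rounding recovers the difference.

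### 4.2 Calibrated forecasts

Let $f$ be flat. We work with the smoothed function
$$\hat F(x)=\mathbb E_s\big[F((1-\epsilon^2)x+s\mathbf 1)-F(s\mathbf 1)\big],$$
where $s$ is uniform in $[0,\epsilon^2]$.

**LEMMA 4.2.** *The function $\hat F$ has the same derivative signs as $F$. It satisfies $\hat F(\mathbf 0)=0$, $\hat F\le1$, and*
$$|\hat F-F|\le2\epsilon,\qquad \partial_i\hat F\le c_i/\epsilon,\qquad \sum_k|\partial_k\partial_i\hat F|\le c_i/\epsilon^3.\qquad\square$$

Divide the cost axis into $J=1/\epsilon$ equal periods. A *forecast* $z$ gives each source $i$ a probability vector $z_i\in\mathbb R^J$. The correct forecast for an order $\Pi$ is
$$z^*_{ij}=x_i^\Pi(j\epsilon)-x_i^\Pi((j-1)\epsilon).$$

A forecast defines classes by rounding. Let $\Gamma$ be the finite set of probability vectors in $\mathbb R^J$ whose entries are positive multiples of $\epsilon^2$. Replace each entry of $(1-\epsilon)z_i$ by the least multiple of $\epsilon^2$ strictly above it. The entries now sum to at most 1, and we add the deficit to the first entry. This gives
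$$p(i)\in\Gamma,\qquad p(i)\ge(1-\epsilon)z_i.$$
The classes are the nonempty sets $V_p=\{i:p(i)=p\}$. A point of $[0,1]^V$ is *class-constant* if it is constant on each class.

Choose a rational $\delta\in(0,\epsilon^2/|\Gamma|]$ so small that Lemma 3.3 applies to $2\delta$-balanced profiles with $d=J|\Gamma|$, $\Lambda=\epsilon^{-3}$ and $s_0=\epsilon^2$. There are at most $|\Gamma|$ classes however often the forecast is revised, so this choice is not circular.

**DEFINITION 4.3 (CALIBRATION).** *A forecast $z$ is* calibrated *for $\Pi$ if*
$$\Big|\sum_{i\in V_p}(z^*_{ij}-z_{ij})\gamma_i\Big|\le\delta \tag{1}$$
*for every class $p$ and period $j$, both for $\gamma=c$ and for $\gamma=\nabla\hat F(x)$ at every class-constant $x$.* □

The algorithm does not know $\Pi$, so it cannot check (1). Instead it tries every correction that a failure of (1) could call for.

```
0: Input: flat f, costs c, accuracy ε.  Output: a list of schedules.
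1: Set T = ⌈8/(δε)²⌉. Make the uniform forecast the root of a tree.
2: for each forecast z in the tree
3:    Form the classes V_p of z.
4:    List the polygonal schedule through every chain
      0 = x⁰ ≤ x¹ ≤ ... ≤ x^J = 1 of class-constant points
      whose coordinates are multiples of ε².
5:    Form the tests: the vector c, and a sampled estimate of the
      gradient of F̂ at each class-constant point of a fixed grid
      of mesh at most δε³/4.
6:    if (z has depth less than T)
7:       for each test γ, class p, period j and sign ±
8:          Create a child of z: for every i in V_p, add
            ±(δε²/2)·γ_i/c_i to z_ij, then take the Euclidean
            projection of z_i onto the probability simplex.
```
**Algorithm 1:** FORECASTORDER.

**LEMMA 4.4.** FORECASTORDER *can be run with $O_\epsilon(n\log n)$ queries and operations so that, for each $\Pi$, its tree contains a forecast calibrated for $\Pi$ with probability at least $1-\epsilon$.* □

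A calibrated forecast defines a balanced profile whose cells are pairs of a class and a period. Lemma 3.3 then gives the following.

**LEMMA 4.5.** *If $z$ is calibrated for $\Pi$, then some schedule $x$ listed at $z$ satisfies $\mathrm{val}_F(x)\ge\rho^*\,\mathrm{val}_F(x^\Pi)-O(\epsilon)$.* □

We can now state the main result.

**THEOREM 4.6.** *For every $\epsilon>0$, source ordering with a monotone submodular function and arbitrary positive costs has a randomized algorithm with ratio $\rho^*-\epsilon$. It uses $O_\epsilon(n\log n)$ queries and arithmetic operations.* □

## 5. THE VALUE OF THE THRESHOLD

To turn Theorem 4.6 into a numerical guarantee, we must bound $\mathrm{blind}(\Psi)$ for every masked profile $\Psi$.

Fix an order of the cells that attains $\mathrm{opt}(\Psi)$, and put
$$\omega_a=\frac{\Psi(\mathbf 1_{\le a})-\Psi(\mathbf 1_{<a})}{m_a}.$$
Lay the cells along $[0,1]$ in this order, as intervals of lengths $m_a$. Let $\omega(\tau)=\omega_a$ on the interval of $a$. Then
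$$\mathrm{opt}(\Psi)=\int_0^1\omega(\tau)(1-\tau)\,d\tau. \tag{2}$$

The classes of $\Psi$ can interact in complicated ways. A comparison argument shows that, on uniform points, $\Psi$ dominates a sum of concave functions with one term per class. Such a sum is easy to schedule. To state the resulting bound, define
$$S_h(\omega,\lambda)=(1+h)(\lambda-\omega)_+-\lambda\ln\max\{1,\omega/\lambda\},\qquad S_h(\omega,0)=0.$$

**LEMMA 5.1.** *There is a concave function $g$ on $[0,1]$ with $g(0)=0$, $g(1)=\int_0^1\omega$ and $\mathrm{blind}(\Psi)\ge\int_0^1g$. Moreover, for each $t\in(0,1)$ there is $\lambda\ge0$ such that, for all $h\ge0$,*
$$g(t)\ge\lambda t+\int_0^1\big[\omega(\tau)-\lambda+e^{-h}S_h(\omega(\tau),\lambda)\big]\,d\tau.\qquad\square \tag{3}$$

Applying (3) at eleven values of $t$ gives the lower bound below. The upper bound comes from Example 1.1.

**THEOREM 5.2.** $0.8402\le\rho^*\le848/981$. □

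The analysis of FORECASTORDER uses only profiles of bounded size. Hence the remaining interval can, in principle, be narrowed by a finite computation.

**COROLLARY 5.3.** *The constant $\rho^*$ can be computed to any prescribed accuracy.* □

## 6. DEPENDENCY GRAPHS

In the model of [5], the sources are the nodes of a directed acyclic graph, and each provides a given number of tuples of its own. In a *fraction-copying* graph, a tuple crosses each copying edge independently, with the probability written on that edge. A *full-copying* graph has all these probabilities equal to 1. The value of a set of sources is the expected fraction of all tuples that they hold.

The cost of a source is its expected size (LCM), is 1 (NSCM), or is an arbitrary given number (ASCM). Exact coverage is #P-hard to compute [5], but sampling is enough for our purposes.

**THEOREM 6.1.** *For full-copying and fraction-copying graphs, under each of LCM, NSCM and ASCM, source ordering has a randomized polynomial-time algorithm with ratio $\rho^*-\epsilon$ for every fixed $\epsilon>0$. In particular, it has one with ratio $0.84$.* □

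## 7. CONCLUSIONS AND RELATED WORK

We raised the guarantee for ordering dependent sources from $1/2$ to $0.84$, using an algorithm whose ratio is optimal for monotone submodular oracles. Two questions remain. One is to find a closed form for $\rho^*$. The other is whether explicit dependency graphs admit a better ratio. Filmus, Schwartz and Smal [9] proved such a separation between coverage and submodular functions for selecting half of the ground set.

The closest earlier work is [5], which introduced the problem. Salloum et al. [14] study source ordering with incomplete overlap statistics. Asadpour et al. [1] obtain ratio $1-1/e$ for general weighted sums of submodular prefix values, which is optimal in that generality. Bienkowski et al. [2] construct orders in which every prefix is within a factor 1.373 of the best set of its size. For unit costs this gives about $0.728$ of the optimal area, without a polynomial time bound. Minimizing the area *above* the curve is min-sum set cover, for which the optimal factor is 4 [7]. For a single budget of $tn$ unit-cost elements, ratio $1-(1-t)^{1/t}$ is known [8, 9].

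Several of our tools come from other settings. Lemma 3.3 and Theorem 3.4 follow the symmetry-gap method [17], and [9] applies that method to groups of duplicates like those in Example 1.1. The potential argument of Lemma 4.4 is the one used for weak regularity and multicalibration [16, 10]. Algorithms that match a gap without knowing its value are known for constraint satisfaction [13]. A recent preprint [18] uses balanced test instances to characterize the threshold of nonnegative DR-submodular maximization under down-closed constraints. The comparison step in Lemma 5.1 is an elementary case of the comparison principle for Hamilton–Jacobi equations [4].

## 8. REFERENCES

[1] A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458.

[2] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

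[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

[4] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS*, 277, 1983.

[5] A. Das Sarma, X. L. Dong, and A. Halevy. Data integration with dependent sources. In *Proc. of EDBT*, 2011.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[7] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[8] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proc. of FOCS*, 2011.

[9] Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553.

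[10] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. of ICML*, 2018.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[12] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14, 1978.

[13] P. Raghavendra and D. Steurer. How to round any CSP. In *Proc. of FOCS*, 2009.

[14] M. Salloum, X. L. Dong, D. Srivastava, and V. J. Tsotras. Online ordering of overlapping data sources. *PVLDB*, 7(3):133–144.

[15] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[16] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. of CCC*, 2009.

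[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1), 2013.

[18] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.

## APPENDIX

## A. PROOFS

**Proof of Lemma 3.3:** In this proof, $C$ denotes computable constants that depend only on $d$ and $\Lambda$. Let $E=\Phi\circ Q-\Phi$ and $r(y)=\|y-Qy\|_2$.

The second derivatives of $E$ are bounded by $C$. At uniform points, $E$ vanishes and its first derivatives are at most $\delta$ in absolute value. Expanding from $Qy$ gives
$$\|\nabla E\|\le C(\delta+r),\qquad |E|\le C(\delta+r)r.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. For $\alpha\in(0,1)$, set
$$\delta=\alpha e^{-1/\alpha},\qquad \chi=\psi\big(\alpha\ln(r/\alpha)\big),\qquad \Psi_0=\Phi+\chi E,$$
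with $\chi=1$ where $r=0$. Then $\Psi_0=\Phi\circ Q$ for $r\le\delta$, and $\Psi_0=\Phi$ for $r\ge\alpha$. Also $|\Psi_0-\Phi|\le C\alpha$ everywhere.

For $\delta\le r\le\alpha$ we have
$$\|\nabla\chi\|\le C\alpha/r,\qquad\|\nabla^2\chi\|\le C\alpha/r^2,\qquad\|\nabla E\|\le Cr,\qquad|E|\le Cr^2.$$
By the product rule, each first or second derivative of $\Psi_0$ is therefore within $C\alpha$ of a convex combination of the same derivative of $\Phi$ and of $\Phi\circ Q$. Both functions have the signs required of a profile, since $Q$ has nonnegative entries. Hence $\partial_a\Psi_0\ge-C\alpha$ and $\partial_a\partial_b\Psi_0\le C\alpha$.

To repair the signs, let $\sigma(y)=\frac1d\sum_as_ay_a\in[0,1]$, and note that $\sigma\circ Q=\sigma$. The function $2\sigma-\sigma^2/2$ has first derivatives at least $s_0/d$ and second derivatives at most $-(s_0/d)^2$. Thus
$$\Psi=\Psi_0+C\alpha(d/s_0)^2(2\sigma-\sigma^2/2)$$
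is a masked profile. It is within $\epsilon$ of $\Phi$ when $\alpha$ is small enough. Passing from $\Phi$ to $\Psi$ changes each of blind and opt by at most $\epsilon$, which gives the last claim. □

**Proof of Theorem 3.4:** Choose a masked $\Psi$ with $\mathrm{blind}(\Psi)<(\rho^*+\epsilon/2)\,\mathrm{opt}(\Psi)$. Let $n$ be large, with every $m_an$ an integer. Fix a partition of $V$ into sets $V_p$ of sizes $m_pn$. Partition each $V_p$ uniformly at random into sets $V_a$, $a\in p$, of sizes $m_an$. Define
$$y_a(S)=|S\cap V_a|/|V_a|,\qquad f(S)=\Psi(y(S)),\qquad f_0(S)=\Psi(Qy(S)).$$

The derivative signs make $f$ monotone and submodular. Listing the sources cell by cell gives $\mathrm{OPT}\ge\mathrm{opt}(\Psi)$, because $\Psi$ is nondecreasing and concave in each coordinate.

The coordinates of $Qy(S)$ are the numbers $|S\cap V_p|/|V_p|$. So $f_0$ does not depend on the random partition. For a fixed $S$, masking and Hoeffding's inequality for sampling without replacement [11] give
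$$\Pr[f(S)\ne f_0(S)]\le e^{-\kappa n},$$
where $\kappa>0$ depends only on $\Psi$.

Fix the algorithm's random choices and run it on $f_0$. Its queries and its output prefixes form at most $2^{\eta n}+n$ fixed sets. For small $\eta$, the functions $f$ and $f_0$ agree on all of them with probability $1-o(1)$. In that event the run on $f$ has the same output and the same area.

The polygonal path through the points $Qy(P_j)$ is a uniform schedule. Its value is at least $\frac1n\sum_jf_0(P_{j-1})$, so the area is at most $\mathrm{blind}(\Psi)+\Psi(\mathbf 1)/n$. The expected area on a random instance is therefore at most $\mathrm{blind}(\Psi)+o(1)$. On some instance it is below $(\rho^*+\epsilon)\mathrm{OPT}$. □

**Proof of Lemma 4.1:** *Removing flatness.* Let $f(V)\le1$. Start with $Z=\emptyset$ and scan the sources once, adding $i$ to $Z$ if its current marginal value exceeds $c_i/\epsilon$. Then $c(Z)\le\epsilon$, and $f'(S)=f(S\cup Z)-f(Z)$ is flat on $V$.

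Given a schedule $x$ for $f'$, first raise $Z$ and then follow $x$ on the other coordinates. The value of this schedule under $F$ is at least
$$\sum_{i\notin Z}c_i\int F(x\vee\mathbf 1_Z)\,dx_i\ \ge\ f(Z)+\mathrm{val}_{F'}(x)-\epsilon.$$
Also $f(Z)+\mathrm{val}_{F'}(x^\Pi)\ge\mathrm{val}_F(x^\Pi)$. Since $\rho\le1$, the procedure's guarantee extends to every $f$ with $f(V)\le1$.

*Rounding.* Given a schedule $x$, draw independent times with distribution functions $x_i(\cdot)$, and sort the sources by time. Conditioning on the time of source $i$ gives
$$\mathbb EA=\sum_ic_i\int F(x\vee\mathbf 1_{\{i\}})\,dx_i=\mathrm{val}_F(x)+\sum_ic_i\int(1-x_i)\,\partial_iF(x)\,dx_i. \tag{4}$$
Every term of the last sum is nonnegative. If $i$ has a constant marginal value $b_i$, its term equals $c_ib_i/2$.

*Expensive sources.* Let $\Pi$ be optimal, and let $w_i$ be the marginal value of $i$ along $\Pi$. Submodularity gives $f(S)\ge w(S)$ for all $S$, with equality on prefixes [6].

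Let $L=\{i:c_i>\epsilon\}$, so that $|L|<1/\epsilon$. Enumerate the vectors $b\in\{0,\epsilon^2,2\epsilon^2,\dots,1\}^L$ that satisfy $b(T)\le f(T)$ for all $T\subseteq L$. For each of them define
$$\tilde f(S)=b(S\cap L)+\min_{T\subseteq L}\big[f((S\setminus L)\cup T)-b(T)\big].$$
This function is monotone and vanishes at $\emptyset$. Taking $T=S\cap L$ shows that $\tilde f\le f$. It is submodular: given minimizers $T,T'$ for $S,S'$, use $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$. One query to $\tilde f$ takes $O_\epsilon(1)$ queries to $f$.

The algorithm runs the procedure on every $\tilde f$, rounds every listed schedule, and returns the order with the largest area under $f$.

One of the enumerated vectors $b$ is $w|_L$ rounded down. For this vector, $\tilde f(S)\ge w(S)-\epsilon$ for all $S$. Put $\beta=\sum_{i\in L}c_ib_i/2$. Then
$$\mathrm{val}_{\tilde F}(x^\Pi)\ge\mathrm{OPT}-\tfrac12\sum_ic_iw_i-\epsilon\ge\mathrm{OPT}-\beta-2\epsilon.$$
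Each $i\in L$ has constant marginal value $b_i$ under $\tilde f$. By (4), the expected area of the output is at least
$$\rho(\mathrm{OPT}-\beta)+\beta-O(\epsilon)\ge\rho\,\mathrm{OPT}-O(\epsilon).$$
The claim follows because $\mathrm{OPT}\ge1/2$. □

**Proof of Lemma 4.2:** The signs, the value at $\mathbf 0$, and the upper bounds on $\hat F$ and $\partial_i\hat F$ follow from the definition and flatness.

Flatness also makes $F$ Lipschitz with constant $1/\epsilon$ in the maximum norm. The two arguments of $F$ in the definition are within $\epsilon^2$ of $x$ and of $\mathbf 0$, respectively. Hence $|\hat F-F|\le2\epsilon$.

Finally, writing $x'=(1-\epsilon^2)x$,
$$\sum_k|\partial_k\partial_i\hat F(x)|\le-\epsilon^{-2}\int_0^{\epsilon^2}\frac{d}{ds}\,\partial_iF(x'+s\mathbf 1)\,ds\le c_i/\epsilon^3.\qquad\square$$

**Proof of Lemma 4.4:** The depth and the branching of the tree depend only on $\epsilon$. The derivative $\partial_i\hat F(x)$ is the mean of a random marginal value, scaled by $1-\epsilon^2$, which lies in $[0,c_i/\epsilon]$. By Hoeffding's inequality, $O_\epsilon(\log n)$ samples per estimate make every estimate of every $\partial_i\hat F$ accurate to $\delta c_i/4$, with probability at least $1-\epsilon$. This gives the stated complexity. Assume that the estimates are accurate.

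Consider the potential $\sum_ic_i\|z_i-z_i^*\|_2^2$, which lies in $[0,2]$. Suppose that some test $\gamma$ at $z$ makes the left side of (1) exceed $\delta/2$. Move to the child for that test, class and period, with the sign of the sum in (1).

Projection onto the simplex does not increase the distance to $z_i^*$. Also $\sum_i\gamma_i^2/c_i\le\epsilon^{-2}$. The potential therefore falls by more than
$$2\cdot\frac{\delta\epsilon^2}{2}\cdot\frac\delta2-\Big(\frac{\delta\epsilon^2}{2}\Big)^2\epsilon^{-2}=\frac{\delta^2\epsilon^2}{4}.$$
In fewer than $T$ moves we reach a forecast at which every test gives at most $\delta/2$.

Now let $x$ be any class-constant point. By Lemma 4.2, $\nabla\hat F(x)$ is within $\delta/4$ in $\ell_1$ of the gradient at the nearest grid point. That gradient is within $\delta/4$ of its estimate. Since $|z^*_{ij}-z_{ij}|\le1$, inequality (1) follows. □

**Proof of Lemma 4.5:** Define
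$$\tilde z_i=p(i)+(1-\epsilon)(z_i^*-z_i).$$
Its entries sum to 1, and $\tilde z_i\ge(1-\epsilon)z_i^*\ge0$.

Build a profile with one class for each $V_p$, whose cells are $(p,1),\dots,(p,J)$. Give cell $(p,j)$ the mass $c(V_p)p_j$, so that its share is $p_j\ge\epsilon^2$. Put
$$\Phi(y)=\hat F(x(y)),\qquad x_i(y)=\sum_j\tilde z_{ij}\,y_{p(i),j}.$$
By Lemma 4.2, this is a profile with second derivatives bounded by $\epsilon^{-3}$. Its uniform points correspond to the class-constant points $x$, with the same cost and the same value under $\hat F$.

*The profile is $\delta$-balanced.* At a uniform point,
$$\partial_{p,j}\Phi-p_j\sum_k\partial_{p,k}\Phi=(1-\epsilon)\sum_{i\in V_p}(z^*_{ij}-z_{ij})\,\partial_i\hat F(x).$$
By (1), this is at most $\delta$ in absolute value.

*Its optimum is large.* Order the cells by period. We have $\sum_ic_iz_{ij}^*=\epsilon$. So by (1), the cells of period $j$ have total mass
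$$\sum_ic_i\,p(i)_j\ge(1-\epsilon)\sum_ic_iz_{ij}\ge(1-\epsilon)(\epsilon-|\Gamma|\delta)\ge(1-\epsilon)^2\epsilon.$$
Once all earlier periods are complete, $x(y)\ge(1-\epsilon)x^\Pi((j-1)\epsilon)$. By monotonicity and concavity along rays,
$$\mathrm{opt}(\Phi)\ge(1-\epsilon)^3\sum_{j=1}^J\epsilon\,\hat F\big(x^\Pi((j-1)\epsilon)\big)\ge\mathrm{val}_{\hat F}(x^\Pi)-4\epsilon.$$

Lemma 3.3 now gives a class-constant schedule $x$ with
$$\mathrm{val}_{\hat F}(x)\ge\rho^*\,\mathrm{val}_{\hat F}(x^\Pi)-7\epsilon.$$

*A nearly as good schedule is listed.* Round the coordinates of $x(j\epsilon)$ down to multiples of $\epsilon^2$, and call the result $x^j$. This chain appears in line 4. The point $x^j$ has cost at most $j\epsilon$ and value at least $\hat F(x(j\epsilon))-\epsilon$. The listed schedule has at least this value throughout $[j\epsilon,(j+1)\epsilon]$, so it loses at most $2\epsilon$ against $x$. Replacing $\hat F$ by $F$ costs a further $O(\epsilon)$. □

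**Proof of Theorem 4.6:** By Lemmas 4.4 and 4.5, FORECASTORDER satisfies the hypothesis of Lemma 4.1 with $\rho=\rho^*$. Rescaling $\epsilon$ gives the theorem. □

**Proof of Lemma 5.1:** Let $G(x)$ be the value of $\Psi$ at the uniform point whose coordinates in class $p$ equal $x_p$. Put $\nu_p(x)=\partial_pG(x)/m_p$. By masking, $\partial_a\Psi=m_a\nu_p(x)$ at this point for every $a\in p$. Write $\mathbb E_p$ and $\Pr_p$ for averages over the cells of $p$, weighted by their shares.

*A first-order inequality.* Telescope $\Psi(y)$ in the fixed order of the cells. Diminishing returns and concavity in each coordinate give
$$\Psi(y)\ge\sum_am_a\omega_ay_a.$$
Starting from the uniform point $x$, raise to 1 every cell $a\in p$ with $\omega_a>\nu_p(x)$, in every class $p$. By concavity along this direction, $\Psi$ increases by at most the sum of $m_a(1-x_p)\nu_p(x)$ over the raised cells. Combining the two bounds gives
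$$G(x)\ge\sum_pm_p\big[\mathbb E_p\omega-(1-x_p)\,\mathbb E_p\min\{\omega,\nu_p(x)\}\big]. \tag{5}$$

*Solving for one class.* Fix $p$, and put
$$q(\lambda)=\mathbb E_p(\lambda-\omega)_+,\qquad K(\lambda)=\Pr\nolimits_p[\omega>\lambda].$$
Then $\mathbb E_p\min\{\omega,\lambda\}=\lambda-q(\lambda)$. This has derivative $K(\lambda)$ outside finitely many points.

Let $\omega^-$ and $\omega^+$ be the least and greatest values of $\omega$ in the class. For $\lambda>\omega^-$, define
$$u(\lambda)=\exp\Big(-\int_\lambda^\infty\frac{K(s)}{q(s)}\,ds\Big).$$
Suppose that $\omega^-<\omega^+$. The integral diverges as $\lambda\downarrow\omega^-$. So $u$ extends to a continuous, strictly increasing map from $[\omega^-,\omega^+]$ onto $[0,1]$, and we define $\lambda_p(x)=u^{-1}(1-x)$. If $\omega^-=\omega^+$, we let $\lambda_p(x)=\omega^+$ for all $x$. In both cases put
$$G_p(x)=\mathbb E_p\omega-(1-x)\,\mathbb E_p\min\{\omega,\lambda_p(x)\}.$$

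We claim that $G_p'=\lambda_p$. This is clear in the constant case. Otherwise $uK\,d\lambda=q\,du$, and so
$$d\big(u(\lambda-q)\big)=(\lambda-q)\,du+uK\,d\lambda=\lambda\,du.$$
The claim follows, by continuity at the exceptional points. Thus $G_p$ is concave and continuously differentiable, and $G_p(0)=0$.

*Comparison.* Let $x$ minimize $G-\sum_pm_pG_p$ over the cube. We check that the bracket for class $p$ in (5) is at least $G_p(x_p)$.

- If $0<x_p<1$, stationarity gives $\nu_p(x)=\lambda_p(x_p)$, so the two are equal.
- If $x_p=1$, both equal $\mathbb E_p\omega$.
- If $x_p=0$, the bracket is nonnegative and $G_p(0)=0$.

The minimum is therefore nonnegative. Hence $G\ge\sum_pm_pG_p$ on the whole cube.

*The schedule.* Lower a common price $\lambda$ from $\max\omega$ to 0, keeping each $x_p$ at a maximizer of $G_p(x)-\lambda x$. Raise a class with linear $G_p$ continuously from 0 to 1 while the price equals its slope. This defines a uniform schedule. Let $g(t)=\sum_pm_pG_p(x_p(t))$. Then $\mathrm{blind}(\Psi)\ge\int g$, and $g$ has the stated endpoint values.

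For every $t$ and every $\lambda\ge0$,
$$g(t)\le\lambda t+\sum_pm_p\max_x\,(G_p(x)-\lambda x),$$
with equality for the price at time $t$. So $g$ is a minimum of affine functions, and is concave.

It remains to bound each maximum. If $\lambda\le\omega^-$, it equals $\mathbb E_p\omega-\lambda$, and $S_h\le0$ throughout the class. If $\lambda>\omega^-$, it is attained at $x=1-u(\lambda)$ and equals
$$\mathbb E_p\omega-\lambda+u(\lambda)q(\lambda).$$
Since $q$ is convex and $q(0)=0$, we have $q(s)\ge q(\lambda)s/\lambda$ for $s\ge\lambda$. Hence $u(\lambda)\ge e^{-y}$, where
$$y=\frac{\lambda}{q(\lambda)}\int_\lambda^\infty\frac{K(s)}s\,ds=\frac{\lambda}{q(\lambda)}\,\mathbb E_p\ln\max\{1,\omega/\lambda\}.$$
The tangent inequality $e^{-y}\ge e^{-h}(1+h-y)$ gives $u(\lambda)q(\lambda)\ge e^{-h}\,\mathbb E_pS_h(\omega,\lambda)$.

In both cases the maximum is at least $\mathbb E_p[\omega-\lambda+e^{-h}S_h(\omega,\lambda)]$. Summing over the classes proves (3). □

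**Proof of Theorem 5.2:**

**Lower bound.** We use two linear bounds on $S_h$:
$$S_h(\omega,\lambda)\ge(1+h)(\lambda-\omega),\qquad S_h(\omega,\lambda)\ge(1+\ln r)\lambda-r\omega\quad(0<r\le1). \tag{6}$$
For $\omega>\lambda>0$, both follow from $\ln s\le s-1$. For $\omega\le\lambda$, the first is an equality, and the right side of the second is at most $r(\lambda-\omega)$. For $\lambda=0$, both are clear.

Take $\tau_0,\dots,\tau_{12}$ and $h_0,\dots,h_{11}$ from Table 2. For $0\le j\le11$ and $0\le i\le12$, define
$$k_j=\frac{\tau_j+\tau_{j+1}}2,\qquad t_j=1-e^{-h_j}\Big[1+(1-k_j)h_j-\ln\tfrac54\sum_{l<j}k_l\Big],$$
$$U_{ij}=\begin{cases}e^{-h_j}(1+h_j)&\text{if }i>j,\\ e^{-h_j}(4/5)^{j-i}&\text{if }i\le j.\end{cases}$$
Set $U_{i,12}=0$, $t_{-1}=0$ and $t_{12}=t_{13}=1$. Finally, put
$$\mu_j=\frac{t_{j+1}-t_{j-1}}2,\qquad \ell_i=\sum_{j=0}^{12}\mu_jU_{ij}.$$

**Table 2: The certificate. The columns $t_j$ and $\ell_j$ are rounded values of the formulas above. The other columns are exact.**

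| $j$ | $\tau_j$ | $h_j$ | $t_j$ | $\ell_j$ | $0.16+0.84\tau_j$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | .1576 | .16000 |
| 1 | .044 | .01 | .00561 | .1963 | .19696 |
| 2 | .098 | .03 | .02431 | .2418 | .24232 |
| 3 | .158 | .08 | .06263 | .2924 | .29272 |
| 4 | .223 | .17 | .12724 | .3466 | .34732 |
| 5 | .291 | .31 | .22328 | .4041 | .40444 |
| 6 | .366 | .52 | .35442 | .4666 | .46744 |
| 7 | .448 | .82 | .51336 | .5358 | .53632 |
| 8 | .532 | 1.2 | .66924 | .6057 | .60688 |
| 9 | .600 | 1.7 | .79989 | .6629 | .66400 |
| 10 | .642 | 2.2 | .88054 | .6978 | .69928 |
| 11 | .662 | 2.7 | .92862 | .7143 | .71608 |
| 12 | .675 | – | 1 | .7252 | .72700 |

The table shows that $t_0<\dots<t_{12}$ and that
$$\ell_i\le0.1598+0.84\,\tau_i\qquad(0\le i\le12). \tag{7}$$

Give each $\tau\in[0,1]$ a random index $I(\tau)$. For $\tau\in[\tau_i,\tau_{i+1})$, the index is $i$ or $i+1$, with probabilities chosen so that $\mathbb E\tau_{I(\tau)}=\tau$. For $\tau\ge\tau_{12}$, the index is 12. When $\tau$ is uniform in $[0,1]$,
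$$\Pr[I\le j]=k_j,\qquad\mathbb E(j-I)_+=\sum_{l<j}k_l.$$

For $1\le j\le11$, apply (3) with $t=t_j$ and $h=h_j$. Use the first bound of (6) when $I(\tau)>j$. Otherwise use the second, with $r=(4/5)^{j-I(\tau)}$. After averaging over the indices, the coefficient of $\lambda$ is
$$t_j-1+e^{-h_j}\Big[(1-k_j)(1+h_j)+k_j-\ln\tfrac54\sum_{l<j}k_l\Big]=0.$$
What remains is
$$g(t_j)\ge\int_0^1\omega(\tau)\big(1-\mathbb EU_{I(\tau),j}\big)\,d\tau.$$
This also holds for $j=0$ and $j=12$, by the endpoint values of $g$.

The numbers $\mu_j$ are the weights of the trapezoid rule, and they sum to 1. Since $g$ is concave,
$$\mathrm{blind}(\Psi)\ge\sum_j\mu_jg(t_j)\ge\int_0^1\omega(\tau)\big(1-\mathbb E\ell_{I(\tau)}\big)\,d\tau.$$
By (7),
$$1-\mathbb E\ell_{I(\tau)}\ge0.8402-0.84\tau\ge0.8402(1-\tau).$$
Together with (2), this gives $\mathrm{blind}(\Psi)\ge0.8402\,\mathrm{opt}(\Psi)$.

**Upper bound.** Take five cells with masses proportional to $1,1,2,2,2$ and with classes $\{1,2\}$, $\{3,4\}$, $\{5\}$. Let
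$$\Phi(y)=3\big[1-(1-y_1)(1-y_2)\big]+4\big[1-(1-y_3)(1-y_4)\big]+2y_5.$$
By symmetry, this profile is $0$-balanced. Letting $\epsilon\to0$ in Lemma 3.3 gives $\rho^*\le\mathrm{blind}(\Phi)/\mathrm{opt}(\Phi)$.

We compute with total cost 8, which does not affect the ratio. The cell order $1,3,5,2,4$ has value $1.5+10+16+27=109/2$.

On uniform points, $\Phi$ is a sum of concave functions of the class coordinates $x_1,x_2,x_3$. Their marginal values per unit cost are $3(1-x_1)$, $2(1-x_2)$ and $1$. Lowering a common price $\lambda$ is therefore optimal at every cost. The cost still unspent at price $\lambda$ is
$$R(\lambda)=\begin{cases}8\lambda/3&\text{if }0<\lambda<1,\\ 2+8\lambda/3&\text{if }1<\lambda<2,\\ 6+2\lambda/3&\text{if }2<\lambda<3.\end{cases}$$
The best uniform schedule thus has value
$$\int_0^8(8-t)\lambda(t)\,dt=\frac12\int_0^3\big(64-R(\lambda)^2\big)\,d\lambda=96-\frac{64+988+1588}{54}=\frac{424}9.$$
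Hence $\rho^*\le(424/9)/(109/2)=848/981$. □

**Proof of Corollary 5.3:** Fix $\epsilon$ and the constants of Section 4.2. Let $\mathcal P_N$ be the family of $2\delta$-balanced profiles such that

- the classes are indexed by a subset of $\Gamma$, and class $p$ has $J$ cells with shares $p_1,\dots,p_J$;
- $\Phi$ is a polynomial of degree at most $N$ in each variable; and
- $\Phi(\mathbf 1)\le1$ and $|\partial_a\partial_b\Phi|\le\epsilon^{-3}$.

Replace the function $\Phi$ in the proof of Lemma 4.5 by its Bernstein polynomial of degree $N$ in each variable. The derivatives of this polynomial are averages of difference quotients of $\Phi$, multiplied by factors in $[0,1]$. The signs and the second-derivative bound are therefore preserved, as are the values at $\mathbf 0$ and $\mathbf 1$.

The values and first derivatives converge uniformly at the explicit rate $O_\epsilon(N^{-1/2})$. So for a computable $N$, the polynomial lies in $\mathcal P_N$ and is within $\epsilon$ of $\Phi$. Fix this $N$.

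Let $\mathrm{blind}_J$ be blind restricted to polygonal schedules with at most $J$ segments. It is within $\epsilon$ of blind. Let $\rho_\epsilon$ be the largest multiple of $\epsilon$ in $[0,1]$ for which
$$\mathrm{blind}_J\ge\rho_\epsilon\,\mathrm{opt}-3\epsilon\quad\text{throughout }\mathcal P_N.$$
By continuity we may allow real masses. The condition is then a first-order sentence over the reals, so it is decidable [15] and $\rho_\epsilon$ is computable.

Lemma 3.3 gives $\rho_\epsilon\ge\rho^*-\epsilon$. Conversely, the Bernstein approximation shows that Lemma 4.5 holds with $\rho_\epsilon$ in place of $\rho^*$. The algorithm then has ratio $\rho_\epsilon-O(\epsilon)$, and Theorem 3.4 forces $\rho_\epsilon\le\rho^*+O(\epsilon)$. □

**Proof of Theorem 6.1:** Draw a tuple uniformly from all independently provided tuples, and keep each copying edge with its stated probability. Let $R$ be the set of sources that hold the tuple. It can be found by one graph search, and $f(S)=\Pr[S\cap R\ne\emptyset]$.

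The empirical version of $f$, formed from independent samples of $R$, is monotone and submodular and has value 1 on $V$. By Hoeffding's inequality and a union bound, polynomially many samples make it accurate to $\epsilon/n$ on all $2^n$ sets, with probability at least $1-\epsilon$.

Under LCM, the costs are proportional to the numbers $f(\{i\})$, whose sum is at least 1. The empirical values therefore give the normalized cost vector to within $O(\epsilon)$ in $\ell_1$. Under the other two models the costs are known. In each model we add $\epsilon/n$ to every normalized cost and renormalize, so that all costs are positive.

These changes alter the area of every order by $O(\epsilon)$. Applying Theorem 4.6 to the empirical instance gives ratio $\rho^*-O(\epsilon)$ for the true instance, and we rescale $\epsilon$. By Theorem 5.2, a sufficiently small fixed $\epsilon$ gives ratio $0.84$. □
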